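# RECOGNIZING NONLINEAR PROGRAMS THAT DYNAMIC PROGRAMMING CAN DECOMPOSE

Claude

*Autonomous unpublished manuscript*

**Abstract** Dynamic programming applies to a nonlinear program only after its variables have been ordered and its functions have been rewritten as recursions with few state variables. This paper shows that such a structure can be found automatically. Let the functions be analytic, and fix the number $m$ of state variables and a bound on the size of the blocks of variables. With polynomially many rank computations on Jacobian matrices, an algorithm decides whether some order admits the recursions around generic points, and finds such an order. For rational functions it runs in randomized polynomial time, although the underlying cut function is not submodular. For polynomial programs over a box whose objective and constraints jointly have such a hidden recursion, a global approximation scheme follows, with errors in the objective and constraints measured against their ranges. In contrast, recognition is NP-hard when $m$ is part of the input, and also for finite-state recursions with 26 states and for linear recursions of dimension 26.

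## 1. Introduction

The cost of dynamic programming is governed by the number of state variables, and this number depends on how the problem is written. Mine and Ohno [16] and Ohno [20] gave conditions under which a nonlinear program splits into stages. In [20] the objective function is nested from the last variable to the first, and the constraint functions are accumulated from the first variable to the last through $m$ state variables. An iteration of differential dynamic programming then takes time linear in the number $N$ of stages. That work, like recent work on the method [26], takes the order and the recursions as given. It leaves open how one can tell whether a problem has this structure. There are $N!$ orders, the recursions are arbitrary nonlinear maps, and a change of order can reduce the number of state variables from $N-1$ to two.

For a prescribed order the question belongs to realization theory. Karp and Held [13] treated finite state sets, and rank conditions for continuous states go back to Leontief [15]; see also [1, 23]. Scalar aggregates have a rigid structure, described by Gorman [10] and used in symbolic regression [24].

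The search for an order has mainly been studied for structure given by a graph or a matrix, beginning with nonserial dynamic programming [3]. For fixed width, Bodlaender and Kloks [7] solved it for the pathwidth of graphs, Jeong, Kim and Oum [12] for subspace arrangements over finite fields, and Nagamochi [18] for submodular cut functions. These results do not apply here, because the number of nonlinear state variables is not a submodular function of the set of processed variables. No polynomial algorithm for general nonlinear recursions appears to have been known for any $m\ge2$.

The main purpose of this paper is to give one for every fixed $m$, for analytic functions and blocks of bounded size. The smooth recursions that it finds are valid around each point of an open dense set. The exponent of the running time grows quickly with $m$, so this is a result on complexity and not yet a practical method. The algorithm borrows iterative compression from [21] and the idea of typical sequences from [7], which were combined for subspaces in [12]. The new ingredient is a monotonicity property of analytic maps that takes the place of submodularity.

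Section 2 expresses decomposability by ranks. Section 3 describes the orders allowed by the objective function and proves the monotonicity property. The algorithm and the main theorem are in Section 4. Section 5 uses the order for the global approximate solution of polynomial programs. Section 6 shows that the finite-state and linear versions of the problem are NP-hard for a fixed width; in the earlier hardness results [4, 8] the bound on width or size grows with the input. Section 7 gives examples, and Section 8 proves the correctness of the algorithms.

## 2. Decomposability and Width

Let $V=\{1,\dots,N\}$ index blocks of variables $x_n\in\mathbb R^{k_n}$ with $k_n\le k$, and put $\nu=\sum k_n$. The problem is

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } g^j(x)\le0\ \ (j=1,\dots,q),\qquad h_n(x_n)\le0\ \ (n\in V).$$

The functions $f$ and $g=(g^1,\dots,g^q)^T$ are real analytic on an open box $\Omega$. Each $h_n$ involves one block and plays no part in the decomposition. A *prefix* of an order of $V$ is the set of its first $n$ blocks for some $n\ge0$, and a *suffix* is the complement of a prefix.

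Let $m\ge1$. With the blocks numbered according to a given order, consider the following conditions.

$(C_1)$ There are scalar functions with $f_N=\xi_N(x_N)$, $f_n=\xi_n(x_n,f_{n+1})$ and $f=f_1$, where each $\xi_n$ is nondecreasing in its second argument.

$(C_2)$ There are maps with $s_0=0$, $s_n=\sigma_n(s_{n-1},x_n)\in\mathbb R^m$ and $g=\omega(s_N)$.

For $q=m$ the map $\omega$ can be absorbed into $\sigma_N$, and these are the conditions of [20]. Here $q$ is arbitrary. Some regularity must be required of the maps, since one real number can encode many.

For $A\subset V$ let $T_A\subset\mathbb R^\nu$ be the coordinate subspace of the blocks in $A$. For $B\subset V$ let $\Omega_B(x)$ be the *slice* of points of $\Omega$ that agree with $x$ outside $B$. For disjoint $A$ and $B$ define

$$\mathcal N_x(A,B)=\{d\in T_A;\ \nabla g(x')d=0\text{ for all }x'\in\Omega_B(x)\},\tag{2.1}$$

$$\rho(A,B)=\max_{x\in\Omega}\,[\dim T_A-\dim\mathcal N_x(A,B)],\qquad w(A)=\rho(A,V\setminus A).\tag{2.2}$$

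The *width* of $g$ in an order is the largest value of $w$ on its prefixes. The corresponding functions for $f$ are written $\rho_f$ and $w_f$. By analytic continuation, the identity in (2.1) holds on a slice as soon as it holds on an open part of the slice.

The number $\rho(A,B)$ is the generic rank of an analytic matrix: stack the Jacobian matrices of $g$ with respect to $x_A$ at $\nu$ points that agree outside $B$ and vary independently in $B$. Hence the maximum in (2.2) is attained on an open dense set. A point is *regular* if it attains the maximum for all pairs $(A,B)$, for both $f$ and $g$.

**Remark 1.** In exact arithmetic, evaluating this matrix at random points gives $\rho(A,B)$ with probability one. Suppose that $g$ is rational and is given by a straight-line program with rational constants. Then evaluation at random integers modulo a random prime gives $\rho(A,B)$ in polynomial time, with exponentially small error probability [11, 22].

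Fix a regular point $p$ and a box $U$ of regular points around it. Write $\mathcal N=\mathcal N_p$. Let $L(A,B)$ be the linear space of functions $\nabla g(\cdot)d$, $d\in T_A$, restricted to $\Omega_B(p)$. Its dimension is $\rho(A,B)$.

**Lemma 1.** Let $A$ and $B$ be disjoint.

(i) The function $\rho$ is nondecreasing in both arguments and subadditive in the first. There is $I\subset A$ with $|I|\le\rho(A,B)$ and $L(I,B)=L(A,B)$.

(ii) Let $K\subset B$ and $\rho(A,K)=\rho(A,B)$. If $A_0\subset A$ and $C$ is disjoint from $A_0\cup B$, then $\mathcal N(A_0,C\cup K)=\mathcal N(A_0,C\cup B)$.

(iii) There is $K\subset B$ with $|K|\le\rho(A,B)$ and $\rho(A,K)=\rho(A,B)$.

(iv) Let $B=V\setminus A$. There are an analytic submersion $s(x_A)\in\mathbb R^{w(A)}$ and an analytic map $F$ such that, for $x_A$ near $p_A$ and all $x_B$,
$$g(x)=F(s(x_A),x_B),\qquad \ker\nabla s(x_A)=\mathcal N_x(A,B).$$
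Each component of $s$ has the form $g^j(x_A,y)$ with $y$ fixed.

*Proof:* Part (i) follows from the description of $\rho$ by $L$.

In (ii), the inclusion $\mathcal N_x(A,B)\subset\mathcal N_x(A,K)$ is an equality for every $x\in U$, because the dimensions agree. Let $d\in\mathcal N(A_0,C\cup K)$. For $x\in U\cap\Omega_C(p)$ we have $d\in\mathcal N_x(A,K)$, so $\nabla g\,d$ vanishes on $\Omega_B(x)$. These slices cover a neighbourhood of $p$ in $\Omega_{C\cup B}(p)$. Thus $d\in\mathcal N(A_0,C\cup B)$. The reverse inclusion is immediate.

For (iii), start with $K=\emptyset$ and add single blocks of $B$ as long as some block increases $\rho(A,K)$. At most $\rho(A,B)$ blocks are added. At the end, (ii) gives $\rho(A,C\cup K)=\rho(A,C\cup K\cup\{v\})$ for all $v\in B\setminus K$ and $C\subset B\setminus(K\cup\{v\})$. Adding the remaining blocks one at a time therefore leaves the rank unchanged.

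For (iv), choose $w(A)$ functions $g^j(\cdot,y)$ whose gradients at $p_A$ are independent, and let them form $s$. Near $p_A$ these gradients remain independent, so they span the gradients of all such functions. This proves the kernel identity. It also shows that $g(\cdot,x_B)$ is constant on the fibres of $s$ in a submersion chart. Take $F(\cdot,x_B)=g(\iota(\cdot),x_B)$, where $\iota$ is a local right inverse of $s$. ∎

The next theorem adapts the classical realization argument [15, 23] to the present setting.

**Theorem 1.** For a given order the following are equivalent.

(a) The width of $g$ is at most $m$.

(b) Around every regular point, $(C_2)$ holds with analytic maps.

(c) Condition $(C_2)$ holds on some open box, and each $s_n$, as a function of $(x_1,\dots,x_n)$, is continuously differentiable on some nonempty open set.

If $g$ is polynomial, they are also equivalent to:

(d) Condition $(C_2)$ holds on all of $\mathbb R^\nu$ with semialgebraic, possibly discontinuous, maps.

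Moreover, if $w_f\le1$ on all suffixes, then $(C_1)$ holds with analytic maps around every regular point. Otherwise it holds with continuously differentiable maps on no open box.

*Proof:* Assume (a), and let $s_n$ be the submersion of Lemma 1(iv) for the $n$-th prefix. Its components have the form $g^j(x_1,\dots,x_n,y)$. By Lemma 1(iv) for the preceding prefix, they are analytic functions of $s_{n-1}$ and $x_n$. Also $g$ is an analytic function of $s_N$. Padding the states with zeros gives (b), which implies (c).

Assume (c). On some open set $s_n$ has constant rank at most $m$. The functions $g(\cdot,y)$ are constant on its fibres for an open set of $y$. Thus $\ker\nabla s_n$ lies in the space (2.1) for the $n$-th prefix and its complement. Since regular points are dense, (a) follows.

Let $g$ be polynomial and assume (a). The coefficient vectors of the polynomial maps $g(x_1,\dots,x_n,\cdot)$ form a semialgebraic set of dimension at most $m$. Such a set is a finite disjoint union of sets semialgebraically homeomorphic to open cubes of dimension at most $m$ [6]. It therefore has a semialgebraic injection into $\mathbb R^m$. Use the image as $s_n$. Substitution of the next block is a polynomial operation on coefficients, which gives (d). Conversely (d) implies (c), since semialgebraic maps are smooth on open dense sets.

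For the last assertion, apply the equivalence to $f$ with $m=1$ and the order reversed. Only monotonicity remains to be checked. Take $f_1=f$, and write $f=F_n(f_n,x_1,\dots,x_{n-1})$, where each $f_n$ with $n>1$ is a submersion or is identically zero. If $f_n$ is a submersion, regularity for the pair $(\{n,\dots,N\},\emptyset)$ gives $\partial F_n/\partial f_n\ne0$ at $p$. Choose the sign of $f_n$ to make this derivative positive. The chain rule then gives $\partial\xi_n/\partial f_{n+1}>0$ near $p$ whenever $f_{n+1}$ is a submersion. If $f_{n+1}\equiv0$, let $\xi_n$ ignore its second argument. ∎

## 3. Properties of the Rank Function

Call an order *nested* if $w_f\le1$ on all its suffixes. Suppose that integers called *levels* are assigned to some blocks. An order *respects the levels* if these blocks occur with nondecreasing levels; the other blocks may occur anywhere. The following lemma is in the spirit of [10, 15].

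**Lemma 2.** If a nested order exists, levels can be assigned to the blocks on which $f$ depends so that the nested orders are exactly those that respect the levels. With $O(N^2)$ values of $w_f$ one can decide existence and find a nested order and the levels.

*Proof:* Delete the coordinates on which $f$ does not depend, and the blocks that become empty. On a box where no remaining partial derivative vanishes, put
$$H_{il}=\frac{\partial_i\partial_lf}{\partial_if\,\partial_lf}=H_{li}.$$
We have $w_f(S)\le1$ exactly when the ratios $\partial_if/\partial_jf$, for coordinates $i,j$ in $S$, do not depend on the coordinates $l$ outside $S$. This means $H_{il}\equiv H_{jl}$. Hence an order is nested exactly when, for every coordinate $l$, the function $H_{il}$ is the same for all coordinates $i$ of later blocks.

Fix a nested order $v_1,\dots,v_t$. For $a<t$, say that $v_a$ has colour $\theta$ if $H\equiv\theta$ between $v_a$ and all later blocks. Give $v_t$ the colour of $v_{t-1}$, if there is one. Let the successive levels be the maximal runs of blocks of one colour and the single blocks without colour. Then $H\equiv\theta$ between a block of colour $\theta$ and every other block of the same or a higher level. It follows that every order respecting the levels is nested.

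Conversely, let a second nested order put $v_b$ before $v_a$, where $a<b$. The two orders together force $H$ to be a single function $\theta$ between $v_a$ and $v_b$. So $v_a$ has colour $\theta$. Let $c>a$ and $c\ne b$. In the second order, the first of $v_a,v_b,v_c$ is $v_b$ or $v_c$. In either case $H\equiv\theta$ between $v_b$ and $v_c$. Taking $a<c<b$, and also $c=b+1$ if $b<t$, shows that $v_a,\dots,v_b$ all have colour $\theta$. Thus the second order respects the levels.

To find a nested order, repeatedly remove from the remaining set $S$ a block $v$ with $w_f(S\setminus\{v\})\le1$. If any nested order exists, its first block in $S$ is eligible, by the criterion above. So the procedure cannot fail. Finally, two consecutive blocks have the same level exactly when exchanging them leaves the order nested. ∎

We now turn to $g$. Fix a partition $V=P\cup Q$. For $X\subset V$ put
$$Y=X\cap P,\qquad Z=X\cap Q,\qquad Y'=P\setminus X,\qquad Z'=Q\setminus X,$$
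and define
$$a(X)=\rho(Y',Q),\qquad b(X)=\rho(P,Z'),\qquad c(X)=\dim\,[L(Y,V\setminus X)\cap L(Z,V\setminus X)].$$
The functions $a$ and $b$ are nonincreasing in $X$ and lie between $0$ and $w(P)$. Moreover,
$$w(X)=\rho(Y,V\setminus X)+\rho(Z,V\setminus X)-c(X).\tag{3.1}$$
The following lemma is the basis of the algorithm.

**Lemma 3.**

(i) If $J\subset Y'$ and $\rho(J,Q)=\rho(Y',Q)$, then $\mathcal N(Z,J\cup Z')=\mathcal N(Z,Y'\cup Z')$.

(ii) If $X\subset X_1$, $a(X)=a(X_1)$ and $b(X)=b(X_1)$, then $c(X)\le c(X_1)$.

*Proof:* Write $g=F(s(x_P),x_Q)$ by Lemma 1(iv). For $A\subset P$, the restriction of $s$ to $\Omega_A(p)$ has constant rank $\rho(A,Q)$ near $p$. By the rank theorem, $s$ maps a neighbourhood of $p$ in $\Omega_{Y'}(p)$ onto a manifold of dimension $\rho(Y',Q)$. Under the hypothesis of (i), its restriction to $\Omega_J(p)$ is a submersion into this manifold. So every point of $\Omega_{Y'}(p)$ close to $p$ has the same value of $s$ as a nearby point of $\Omega_J(p)$. For $d\in T_Z$, the function $\nabla g(x)d$ depends on $x_P$ only through $s(x_P)$. If it vanishes on $\Omega_{J\cup Z'}(p)$, it therefore vanishes near $p$ in $\Omega_{Y'\cup Z'}(p)$. This proves (i).

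For (ii), let $Y_1'=P\setminus X_1$ and $Z_1'=Q\setminus X_1$. Restriction to $\Omega_{V\setminus X_1}(p)$ maps the intersection defining $c(X)$ into the intersection defining $c(X_1)$. It suffices to show that this map is injective.

Let $\varphi=\nabla g\,d=\nabla g\,d'$ on $\Omega_{Y'\cup Z'}(p)$, with $d\in T_Y$ and $d'\in T_Z$. Suppose that $\varphi$ vanishes on $\Omega_{Y_1'\cup Z_1'}(p)$. Since $\rho(P,Z_1')=\rho(P,Z')$, Lemma 1(ii), applied to $d$, shows that $\varphi$ vanishes on $\Omega_{Y_1'\cup Z'}(p)$. Since $\rho(Y_1',Q)=\rho(Y',Q)$, part (i), applied to $d'$, then gives $\varphi=0$. ∎

## 4. Ordering Algorithm

Let levels be given, and let $W\subset V$. An order of $W$ is *good* if it respects the levels and $\rho(X,W\setminus X)\le m$ for all its prefixes $X$. These ranks are the widths obtained by freezing the blocks outside $W$ at $p$. By Lemma 1(i), the restriction of a good order to a subset is good.

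Put
$$\kappa=m+k,\qquad M_0=(2\kappa+3)(m+1)(2m+4).$$
Let $P$ be a prefix of an order of $W$ that respects the levels. Put $Q=W\setminus P$, and suppose that $\rho(P,Q)\le\kappa$. The algorithm summarizes orders of $P$ by labels of bounded length, defined as follows.

For $Y\subset P$, let $e(Y)=0$ if no block of $P\setminus Y$ has a level. Otherwise let $e(Y)=1$ if all levels in $P\setminus Y$ equal the highest level in $P$, and $e(Y)=2$ if not. For disjoint $I,K\subset Q$ put
$$\lambda(Y)=\rho(Y,(P\setminus Y)\cup K),\tag{4.1}$$
$$\gamma(Y)=\lambda(Y)+\rho(I,(P\setminus Y)\cup K)-\rho(Y\cup I,(P\setminus Y)\cup K).\tag{4.2}$$
Note that $0\le\gamma(Y)\le\lambda(Y)$.

Let $\pi$ be an order of $P$ with prefixes $Y_0,\dots,Y_{|P|}$. A *segment* of $\pi$ consists of indices $\alpha\le\beta$, a set $J\subset P$ and disjoint sets $I,K\subset Q$ such that
$$|J|\le\kappa,\qquad |I|\le m,\qquad |K|\le\kappa+m,\tag{4.3}$$
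$$J\subset P\setminus Y_\beta,\qquad\rho(J,Q)=\rho(P\setminus Y_\alpha,Q),\tag{4.4}$$
$$\lambda(Y_j)\le\max\{\lambda(Y_\alpha),\lambda(Y_\beta)\}\le m\qquad(\alpha\le j\le\beta).\tag{4.5}$$
Its *code* is
$$\bigl(J,\ I,\ K,\ \lambda(Y_\alpha),\ \lambda(Y_\beta),\ \gamma(Y_\alpha),\ e(Y_\alpha)\bigr).$$
Take a sequence of at most $M_0$ segments that starts at index $0$, ends at index $|P|$ and satisfies $\alpha_{j+1}-\beta_j\in\{0,1\}$. The sequence of codes, together with these differences, is a *label* of $\pi$. An order may have many labels or none.

**Ordering algorithm:**

Step 1: Apply Lemma 2. If there is no nested order, report failure. Otherwise number the blocks so that $1,\dots,N$ is nested. Set $i=N$, and let $\tau$ be the empty order.

Step 2: Put $W=\{i,\dots,N\}$. Let the *guide* be the order consisting of $i$ followed by $\tau$. Let the list $\mathcal L$ contain only the empty order.

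Step 3: For each block $v$ of the guide in turn, let $P$ be the prefix ending at $v$ and update $\mathcal L$ as follows. Insert $v$ at every position in every member of $\mathcal L$. Discard the orders that do not respect the levels. Enumerate all labels of the remaining orders, and keep one order for each label that occurs.

Step 4: If no member of $\mathcal L$ is a good order of $W$, report failure. Otherwise let $\tau$ be a good member. If $i=1$, output $\tau$. If not, decrease $i$ by one and return to Step 2.

**Theorem 2.** Let $f$ and $g$ be analytic on an open box, and let every block have dimension at most $k$. The ordering algorithm uses $(N+1)^{O((m+k)^4)}$ values of $\rho$ and $\rho_f$ and other operations, and has the following properties.

(i) If it outputs an order, then in that order $(C_1)$ and $(C_2)$ hold with analytic maps around every regular point.

(ii) If it reports failure, then in no order do $(C_1)$ and $(C_2)$ both hold with continuously differentiable maps on any open box.

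For fixed $m$ and $k$, and rational $f$ and $g$ given by straight-line programs with rational constants, it runs in randomized polynomial time with exponentially small error probability.

The proof is in Section 8.

**Remark 2.** With $f\equiv0$, the algorithm decides whether $g$ has width at most $m$ in some order. For polynomial $g$ it thus decides the global property (d) of Theorem 1 over all orders. Once the order is known, the local recursions are explicit. The states are values of $g$ at fixed completions, and $\sigma_n$ is evaluated through the inverse $\iota$ in Lemma 1(iv), by solving at most $m$ equations in as many unknowns.

## 5. Combination with Conventional Dynamic Programming

For polynomial programs the order alone is enough for global approximation. Let $G=(G^0,\dots,G^q)=(f,g^1,\dots,g^q)$ be polynomial of total degree at most $d\ge1$. Suppose that $G$ has width at most $m$ in some order; the objective function now counts towards the state. Let $x_n$ range over a given nonempty finite set $E_n$ of points satisfying $h_n\le0$. Put
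$$E=\prod_nE_n,\qquad\Delta_j=\max_EG^j-\min_EG^j,\qquad D=(d+1)^m.$$

The method below trims the state space, as in [25]. Related approximation results assume a given low-rank form [17] or a sparse interaction graph [5]. Here no recursion is supplied and no Lipschitz constants for the recursions are assumed.

We use a result of Awerbuch and Kleinberg [2]. From a finite set of vectors one can select, with polynomially many arithmetic operations, a basis of its span in which all vectors of the set have coefficients in $[-2,2]$.

**Trimming algorithm:** Let $0<\varepsilon\le1/4$ and $\eta=\varepsilon/(N\sqrt D)$.

Step 1: Find an order in which $G$ has width at most $m$, by Remark 2, and number the blocks accordingly. Let $S_0$ contain the empty assignment. Perform Steps 2 to 4 for $n=1,\dots,N$.

Step 2: Choose random values $y^1,\dots,y^D$ of $(x_{n+1},\dots,x_N)$ from a box. For $u\in S_{n-1}\times E_n$, compute $\psi(u)=(G(u,y^1),\dots,G(u,y^D))$.

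Step 3: Fix $u^0\in S_{n-1}\times E_n$. Select members $u^i$ of this set that give a basis with
$$\psi(u)-\psi(u^0)=\sum_iz_i(u)\,[\psi(u^i)-\psi(u^0)],\qquad|z_i(u)|\le2.\tag{5.1}$$

Step 4: Let $S_n$ be a maximal subset of $S_{n-1}\times E_n$ whose vectors $z(u)$ have mutual Euclidean distances at least $\eta$.

**Theorem 3.** Under the assumptions of this section, in exact arithmetic and with probability one, every $x\in E$ has a point $\hat x\in S_N$ with
$$|G^j(x)-G^j(\hat x)|\le\varepsilon\Delta_j\qquad(j=0,\dots,q).\tag{5.2}$$
For fixed $m$ and $k$, the number of arithmetic operations and evaluations of $G$ and $\nabla G$ is polynomial in $N$, $d$, $q$, $\max|E_n|$ and $1/\varepsilon$. If (P) is feasible on $E$ with optimal value $f^*$, one obtains a point $\hat x\in E$ with
$$f(\hat x)\le f^*+\varepsilon\Delta_0,\qquad g^j(\hat x)\le2\varepsilon\Delta_j\quad(j=1,\dots,q).$$

The proof is in Section 8.

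**Remark 3.** The theorem extends to the box $[0,1]^\nu$, with $\Delta_j$ the range over the box. By Markov's inequality the partial derivatives of $G^j$ are at most $d^2\Delta_j$ in absolute value. So (5.2) holds for the whole box if the algorithm is run with $\varepsilon/2$ on a grid of mesh at most $\varepsilon/(2\nu d^2)$.

## 6. Hardness of Related Problems

The first part of the next theorem explains why $m$ is fixed in Theorem 2. The second shows that, unless P = NP, Theorem 2 has no analogue for finite state sets or for linear recursions. A *linear recursion* has the form $s_n=A_n(x_n)s_{n-1}$, with a fixed initial vector and a linear output. Such recursions are also called tensor trains or read-once oblivious algebraic branching programs.

**Theorem 4.**

(i) When $m$ is part of the input, it is NP-hard to decide whether a scalar polynomial with blocks of dimension two has width at most $m$ in some order.

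(ii) Let $\Sigma$ have 125 elements, and let $\chi:\Sigma^N\to\{0,1\}$ be given by a recursion with at most 46 states per stage. It is NP-hard to decide whether, in some order, $\chi$ has a recursion with at most 26 states per stage. It is also NP-hard to decide whether, in some order, it has a linear recursion of dimension at most 26.

*Proof:* (i) Given a graph, number its edges by distinct positive integers $n(uv)$. Give vertex $v$ the block $(x_v,t_v)$, and put
$$g=\sum_vt_v+\sum_{uv}(x_ux_v)^{n(uv)}.$$
For nonempty $X$, the space $L(X,V\setminus X)$ is spanned by the constant function and one polynomial for each $u\in X$ that has a neighbour outside $X$. These polynomials have distinct nonconstant monomials, so they are independent modulo constants. The least width is therefore one plus the vertex separation number, whose computation is NP-hard [14].

(ii) Consider a hypergraph on $V$ with edges of five colours, in which each vertex lies in at most two edges of each colour. In an order of $V$, an edge *occupies* the gaps between its first and last vertices. Call the order *clean* if no gap is occupied by two edges of one colour.

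We first reduce bin packing to the existence of a clean order. Bin packing is NP-hard with unary data [9]. Let there be $t$ bins of capacity $B$ and items of sizes $a_j$. Make the following edges, where an edge with several colours stands for one copy in each colour.

- A main path $u_0,u_1,\dots$ has all its edges in colour 1. It consists of $t$ stretches of $2B+1$ edges, with a barrier edge before, between and after the stretches. The edges of each stretch also have colours $5,4,5,\dots,5$. All barriers have colour 2, and the first and last also have colour 3.
- Item $j$ has a separate path on $4a_j+2$ vertices, with all its edges in colour 2. Its first, third, fifth, ... edges also have colours $4,5,4,\dots,4$. Call these $2a_j+1$ edges *marked*.
- One further edge of colour 3 consists of $u_1$ and all item vertices.

In a clean order each path is traversed monotonically, because two edges of one colour at a vertex must leave it on opposite sides. Reversing the order if necessary, let the main path run forwards. Colour 3 confines the items between the first and last barriers. Colour 2 then confines each item to one stretch and prevents items from overlapping.

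A marked edge of colour 4 can occupy only gaps of main edges of colour 5, and conversely. The span of item $j$ therefore contains at least $2a_j$ of the $2B$ inner vertices of its stretch. Hence a clean order gives a packing.

Conversely, given a packing, place the items of a bin one after another in its stretch. Put both ends of each marked edge inside one main edge, and advance by one main edge between successive marked edges. Start the first item in the first main edge of the stretch, and each later item in the main edge where the preceding item ended. This order is clean.

Now let $\Sigma=\{1,\dots,5\}^3$. The variable at a vertex names a colour and gives a value in $\{1,\dots,5\}$ to each incident edge of that colour; unused entries are ignored. Put $\chi=1$ exactly when all vertices name the same colour and each edge of that colour receives the same value from all its vertices.

For a proper nonempty prefix $X$, view $\chi$ as a matrix with rows indexed by $x_X$ and columns by $x_{V\setminus X}$. Let $n_\alpha$ be the number of edges of colour $\alpha$ cut by $X$. A nonzero row is determined by a colour and the values on the cut edges of that colour. All these choices occur, and different choices give rows with disjoint supports. Thus the rank is
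$$r=\sum_{\alpha=1}^55^{n_\alpha},$$
and the number of distinct rows is $r$ or $r+1$.

For a fixed order, the least numbers of states are the numbers of distinct rows, since the rows themselves serve as states. Likewise the least linear dimensions are the ranks [19]. In a clean order $r\le25$ for every prefix. In any other order $r\ge29$ for some prefix. This proves both reductions.

Finally, order the main path first and the item paths afterwards. Then $n_3\le2$ and all other $n_\alpha\le1$. The description of the rows gives an explicit recursion with at most 46 states. ∎

## 7. Examples

All blocks in these examples are scalar.

**Example 1.** Let $g=\sum_{i<N}x_ix_N^i$. For $X=\{1,\dots,N-1\}$, the space $L(X,\{N\})$ is spanned by $x_N,\dots,x_N^{N-1}$. The natural order therefore needs $N-1$ state variables. With $x_N$ first, two suffice: $x_N$ and a partial sum. For every partition of the variables, the mixed block of the Hessian matrix has rank at most one. Hessian ranks thus cannot distinguish these orders.

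**Example 2.** Let $g=\sum_{i<j}x_i^2x_j$. Every pair of variables interacts, so the interaction graph has pathwidth $N-1$. Nevertheless the recursion
$$s_n^1=s_{n-1}^1+s_{n-1}^2x_n,\qquad s_n^2=s_{n-1}^2+x_n^2$$
has two state variables, where the superscripts on $s$ index components. If the odd-numbered variables come first, the width is at least $\lfloor N/2\rfloor$, because the linear parts of the corresponding derivatives form a triangular system. Theorem 2 recovers an order of width at most two from any relabelling.

**Example 3.** Let
$$g=\sum_{i,j=0}^{t-1}z_{ij}u^iv^j,$$
and let $C$ be the set of variables $z_{ij}$. For $A=C\cup\{u\}$ and $B=C\cup\{v\}$,
$$w(A)=w(B)=t,\qquad w(A\cap B)=t^2,\qquad w(A\cup B)=1.$$
Thus $w$ is not submodular for $t\ge2$, and the submodular inequality fails by an unbounded factor as $t$ grows.

## 8. Correctness Proofs

The proof of Theorem 2 rests on the following exchange lemma.

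**Lemma 4.** Let $W$, $P$ and $Q$ be as in Section 4, and let $\pi$ be the restriction to $P$ of a good order of $W$. Then $\pi$ has a label with the following property: every order $\hat\pi$ of $P$ that respects the levels and has this label is also the restriction of a good order of $W$.

*Proof:* Freezing the blocks outside $W$ at $p$ preserves regularity and the values of $\rho$ within $W$. So we may assume that $W=V$.

*Division into pieces.* Along the prefixes $X$ of the good order, the numbers $a(X)$, $b(X)$ and $e(X\cap P)$ are nonincreasing. Their total decrease is at most $2\kappa+2$. While they are constant, $c(X)$ is nondecreasing by Lemma 3(ii), and $0\le c(X)\le w(X)\le m$. The prefixes therefore fall into at most $(2\kappa+3)(m+1)$ runs on which all four numbers are constant.

In each run consider the sequence $\rho(X\cap P,V\setminus X)$, whose values lie in $\{0,\dots,m\}$. Start at a position of its minimum. Move right to the last maximum of the remaining sequence, then to the last minimum of what remains, and so on until the end. Each move covers a piece whose minimum and maximum are at its two ends. From the second piece on, the ranges strictly decrease, so there are at most $m+2$ pieces. Do the same to the left.

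Altogether there are at most $M_0$ pieces. Two consecutive pieces either share an endpoint or are separated by the addition of one block.

*The segment of a piece.* Let a piece run from $Y^-\cup Z^-$ to $Y^+\cup Z^+$, where $Y^\pm\subset P$ and $Z^\pm\subset Q$. Put $Z'=Q\setminus Z^-$. By Lemma 1(i) and (iii), choose

$$J\subset P\setminus Y^+\quad\text{with}\quad\rho(J,Q)=\rho(P\setminus Y^+,Q),\tag{8.1}$$
$$I\subset Z^-\quad\text{with}\quad L(I,J\cup Z')=L(Z^-,J\cup Z'),\tag{8.2}$$
$$K\subset Z'\quad\text{with}\quad\rho(P\cup Z^-,K)=\rho(P\cup Z^-,Z').\tag{8.3}$$

The ranks involved are at most $\kappa$, $m$ and $\kappa+m$, respectively. So the sets can be chosen to satisfy (4.3).

Call $Y\subset P$ *adapted* if $J\subset P\setminus Y$ and $\rho(P\setminus Y,Q)=\rho(J,Q)$. Since $a$ is constant on the piece, all its sets $X\cap P$ are adapted. Put
$$\mu(Z)=\rho(Z,J\cup(Q\setminus Z)).$$
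We claim that, for every adapted $Y$ and every $Z$ with $Z^-\subset Z\subset Z^+$,
$$\rho(Y,V\setminus(Y\cup Z))=\lambda(Y),\qquad\rho(Z,V\setminus(Y\cup Z))=\mu(Z),\tag{8.4}$$
$$c(Y\cup Z^-)=\gamma(Y).\tag{8.5}$$

Since $b$ is constant on the piece, $\rho(P,Q\setminus Z)=\rho(P,Z')$. Apply Lemma 1(ii) with $C=P\setminus Y$, first to this equality and then to (8.3). This replaces $Q\setminus Z$ by $Z'$ and then by $K$, and proves the first identity in (8.4). The second is Lemma 3(i).

For (8.5), note that (8.2) says
$$T_{Z^-}=T_I+\mathcal N(Z^-,J\cup Z').$$
By Lemma 3(i), $J$ may be replaced here by $P\setminus Y$. Hence, with $B=(P\setminus Y)\cup Z'$, we have $L(I,B)=L(Z^-,B)$ and
$$c(Y\cup Z^-)=\rho(Y,B)+\rho(I,B)-\rho(Y\cup I,B).$$
By (8.3) and Lemma 1(ii), $Z'$ may be replaced by $K$ in all three terms. This proves (8.5).

The piece therefore defines a segment of $\pi$: adaptedness gives (4.4), and (8.4) with the choice of pieces gives (4.5). These segments define the required label. Write $\lambda^\pm=\lambda(Y^\pm)$ and $\gamma_0=\gamma(Y^-)$. Since $c$ is constant on the piece, (3.1) gives
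$$w(Y\cup Z)=\lambda(Y)+\mu(Z)-\gamma_0\le m\tag{8.6}$$
for each of its prefixes $Y\cup Z$.

*The exchange.* Let $\hat\pi$ have this label, and let its corresponding segment run from $\hat Y^-$ to $\hat Y^+$. By (4.4), every prefix $\hat Y$ in that segment is adapted. For $Z^-\subset Z\subset Z^+$, the functions $a$ and $b$ therefore have the same values at $\hat Y^-\cup Z^-$ and at $\hat Y\cup Z$. Lemma 3(ii) and (8.5) give
$$c(\hat Y\cup Z)\ge c(\hat Y^-\cup Z^-)=\gamma(\hat Y^-)=\gamma_0.$$
Consequently,
$$w(\hat Y\cup Z)\le\lambda(\hat Y)+\mu(Z)-\gamma_0.\tag{8.7}$$

Suppose that $\lambda^-\le\lambda^+$. Starting from $\hat Y^-\cup Z^-$, first add the blocks of $Z^+\setminus Z^-$ in their old order. Each intermediate $Z$ occurs in the old piece, together with some $Y$ satisfying $\lambda(Y)\ge\lambda^-$. By (8.6) and (8.7), $w(\hat Y^-\cup Z)\le m$. Next add the blocks of $\hat Y^+\setminus\hat Y^-$ in the order $\hat\pi$. By (4.5), (8.7) and (8.6),
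$$w(\hat Y\cup Z^+)\le\lambda^++\mu(Z^+)-\gamma_0\le m.$$

If $\lambda^->\lambda^+$, add the blocks of $P$ first. During these additions the width is at most $\lambda^-+\mu(Z^-)-\gamma_0\le m$. Then add the blocks of $Q$. During these additions it is at most $\lambda^++\mu(Z)-\gamma_0\le m$, since $\lambda^+$ is now the minimum on the old piece.

The label records the differences $\alpha_{j+1}-\beta_j$. So consecutive new pieces again share an endpoint or differ by one block. They join to an order of $V$ of width at most $m$ whose restriction to $P$ is $\hat\pi$.

*The levels.* It remains to show that no block in a new prefix $\hat Y\cup Z$ has a higher level than a block outside it. This holds within $P$ and within $Q$. It holds between $\hat Y$ and $Q\setminus Z$, because no level in $P$ exceeds a level in $Q$.

For $Z$ and $P\setminus\hat Y$, take a prefix $Y\cup Z$ of the old piece. Then $e(\hat Y)\le e(\hat Y^-)=e(Y)$. Let $\ell$ be the highest level in $P$. If $e(\hat Y)=0$, there is nothing to check. If $e(\hat Y)=1$, then $P\setminus Y$ contains a block of level at most $\ell$, so all levels in $Z$ are at most $\ell$, as required. If $e(\hat Y)=2$, then $P\setminus Y$ contains a block of level below $\ell$. Since all levels in $Q$ are at least $\ell$, no block of $Z$ has a level. ∎

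*Proof of Theorem 2:* By Theorem 1 and Lemma 2, it suffices to show that the algorithm finds a good order of $V$ whenever one exists. Any order that it outputs is good by the test in Step 4.

In Step 2, $\tau$ is a good order of $W\setminus\{i\}$. The guide respects the levels by the numbering in Step 1. For every prefix $X$ of $\tau$, Lemma 1(i) gives
$$\rho(X\cup\{i\},W\setminus(X\cup\{i\}))\le m+k=\kappa.$$
So Lemma 4 applies to every prefix of the guide.

Suppose that $V$ has a good order. Then $W$ has one too. We claim that $\mathcal L$ always contains the restriction of some good order of $W$. This holds for the empty order. If it holds before $v$ is inserted, the restriction of the same good order to the new prefix is among the candidates. By Lemma 4, one of its labels is retained through an order that again extends to a good order. When $P=W$, the list therefore contains a good order, and Step 4 succeeds.

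A segment has at most $(N+1)^{O(\kappa)}$ possible descriptions, and $M_0=O(\kappa^3)$. Hence the number of labels, the length of $\mathcal L$ and the work of enumerating the labels of one order are all $(N+1)^{O(\kappa^4)}$. There are at most $N^2$ updates of $\mathcal L$. The last assertion follows from Remark 1 and a union bound over the rank computations. ∎

*Proof of Theorem 3:* Fix a stage $n$. For $u=(x_1,\dots,x_n)$, let $\Phi(u)$ be the coefficient vector of the polynomial map $G(u,\cdot)$. We first show that, for every integer $t\ge1$,
$$\dim\{H\circ\Phi;\ H\text{ a polynomial of degree at most }t\}\le(td+1)^m.\tag{8.8}$$

Apply Lemma 1(iv) to $G$ and this prefix. Choose $r\le m$ coordinates in which the Jacobian matrix of $s$ is square and nonsingular. Let $\Pi$ be the affine plane through the regular point in these directions. Every $u$ near that point has the same value of $s$, and hence of $\Phi$, as a point of $\Pi$. If $H\circ\Phi$ vanishes on $\Pi$, it therefore vanishes on an open set, and so identically. Its restriction to $\Pi$ has degree at most $td$ in $r$ variables. This proves (8.8).

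With $t=1$, it follows that the vectors $\Phi(u)$ span a space of dimension at most $D$. A nonzero polynomial map is nonzero at a random point with probability one. Thus each new test point $y^i$ reduces the dimension of the subspace vanishing at all earlier test points, until that subspace is zero. Consequently (5.1) also holds with $\Phi$ in place of $\psi$, and it has at most $D$ terms.

Every $u\in S_{n-1}\times E_n$ has a representative $\hat u\in S_n$ with $\|z(u)-z(\hat u)\|_2<\eta$. For every completion $y\in\prod_{i>n}E_i$, the identity for $\Phi$ gives
$$|G^j(u,y)-G^j(\hat u,y)|\le\|z(u)-z(\hat u)\|_1\,\Delta_j\le\varepsilon\Delta_j/N.$$
Starting with $x\in E$, replace its first $n$ blocks by their representative for $n=1,\dots,N$ in turn. The errors add up to (5.2).

To bound $M=|S_n|$, put $\delta=4\sqrt D$. The mutual distances of the retained vectors $z$ lie in $[\eta,\delta]$. Let $\mathsf T_t$ be the Chebyshev polynomial of degree
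$$t=\lceil(\delta/\eta)\log_2(2M)\rceil.$$
For $v\in S_n$ put
$$H_v(z)=\mathsf T_t\!\left(1+\frac{\eta^2-\|z-z(v)\|_2^2}{\delta^2}\right).$$
At the other retained vectors $|H_v|\le1$, whereas
$$H_v(z(v))\ge\tfrac12(1+\eta/\delta)^t\ge M.$$
The matrix of these values is strictly diagonally dominant, and hence nonsingular. The coordinates $z_i$ extend to affine functions of $\Phi$. So we have $M$ independent functions of the kind in (8.8), with degree $2t$, and
$$M\le(2td+1)^m.$$
Since $\delta/\eta=4ND/\varepsilon$, for fixed $m$ this gives
$$M=O\bigl((NDd/\varepsilon)^m\log^m(NDd/\varepsilon)\bigr).$$
Together with Theorem 2 and [2], it proves the operation count.

Finally, let $\hat\Delta_j$ be the range of $G^j$ on $S_N$. By (5.2) and $\varepsilon\le1/4$, we have $\Delta_j/2\le\hat\Delta_j\le\Delta_j$. Among the points of $S_N$ with $g^j\le2\varepsilon\hat\Delta_j$ for all $j$, choose one with least $f$. The representative of an optimal solution is eligible, so the chosen point has the stated properties. ∎

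## 9. Conclusion

For analytic programs with blocks of bounded size and a fixed number of state variables, the decomposition conditions of [20] can be tested over all orders with polynomially many rank computations, in their local form at regular points. When they hold, the order and the recursions can be constructed. For polynomial programs whose objective and constraints jointly have bounded width, the order also yields global approximate solutions, for any number of constraints. The corresponding recognition problems for finite state sets and linear recursions are NP-hard at a fixed width.

The smooth recursions, and the monotonicity in $(C_1)$, are asserted only around regular points, and an optimal solution need not be regular. The global result of Section 5 is not subject to this restriction. It remains open whether the exponent of $N$ in Theorem 2 can be made independent of $m$, and whether decompositions along trees can be recognized in polynomial time for fixed $m$.
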